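# LAGRANGE-TYPE FUNCTIONS AND TRAPS IN THE DUAL PROBLEM

Claude

*Autonomous unpublished manuscript*

The classical Lagrangian generates a concave dual function for every problem. We ask which auxiliary functions $f(x)+\psi(g(x);\omega)$ keep a weak consequence of concavity: the dual function never has a *trap*, a non-optimal region that cannot be left by continuous ascent. For sums of identical terms, each with its own parameter, we prove a dichotomy. Either the term is concavelike in its parameter, or some problems have exponentially many traps and the dual value is NP-hard to compute. For convolutions $q(\omega^1g^1,\dots,\omega^mg^m)$ with $m\ge3$ we find all trap-free functions in two classes. If $q$ is convex, increasing and negative on the negative coordinate half-axes, it must be a function of a combination of the Lagrangian and penalty terms. If $q$ is continuous, odd, positively homogeneous and strictly increasing in each coordinate, it must be a signed power sum. Finally, a trap-free function needs at least $m+1$ parameters if its gradient at zero exists and is locally Lipschitz in $\omega$, it closes the duality gap for finite problems, and it attains the dual value for linear programs.

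Keywords: Auxiliary function; Convolution function; Dual function; Concavelike function; Local maximum; Augmented Lagrangian

## 1 INTRODUCTION

We deal with the problem $P(f,g)$:

> *minimize $f(x)$ over those points $x$ of a metric space $X$ that satisfy $g^1(x)\le0,\dots,g^m(x)\le0$.*

Evtushenko, Rubinov and Zhadan [5] construct auxiliary functions for it in two steps. The constraints are first convoluted into one, and the result is then convoluted with the objective. We take the second step to be addition, as in [5, (54)], and put

$$M(x,\omega)=f(x)+\psi(g(x);\omega),\qquad \mathcal Q(\omega)=\inf_{x\in X}M(x,\omega).\tag{1}$$

The Lagrangian and the penalty function correspond to

$$\psi(v;\omega)=\sum_{i=1}^m\omega^iv^i\qquad\text{and}\qquad\psi(v;\omega)=\sum_{i=1}^m\omega^iv^i_+.\tag{2}$$

Both arise by applying a convolution function to weighted constraints:

$$\psi(v;\omega)=q(\omega^1v^1,\dots,\omega^mv^m),\qquad\omega\in\mathbb R^m_+.\tag{3}$$

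Many other choices of $q$ are proposed in [5]. Convex increasing ones are recommended there, because they allow $M(\cdot,\omega)$ to be minimized by local methods when the problem is convex. The functions (2) have a further merit: $\mathcal Q$ can be *maximized* by local methods, whether the problem is convex or not. This leads to the question of the present paper.

> *Which functions $\psi$ generate, for every problem, a dual function on which continuous ascent cannot be trapped?*

The theory of Lagrange-type functions [5, 13] is concerned mainly with the value $\sup\mathcal Q$ and its attainment. Concavity of $\mathcal Q$ is known for the augmented Lagrangian [12], and the surrogate dual function is quasi-concave [8]. The general theory of Dolgopolik [4] derives concavity of $\mathcal Q$ from an axiom stating that $\psi$ is concave in the parameter. We know of no result in the converse direction. Absence of traps is a topological property that survives every homeomorphic change of the parameter, so one might expect it to hold much more often than concavity. We show that in several broad classes it forces a classical structure.

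Section 3 treats sums of identical terms, with an arbitrary parameter space and no smoothness. Either the dual problem is a convex program in disguise, or it has traps and is NP-hard. Section 4 turns this into an explicit criterion for additive $q$ in (3). Section 5 drops additivity and, for $m\ge3$, characterizes the combinations of (2) and the power sums [5, (35)] within the two classes named in the abstract. Section 6 shows that, under the stated regularity, the extra parameter of the augmented Lagrangian cannot be removed.

The nearest relative of Section 3 is the theorem of Debreu and Koopmans [3], by which quasi-convexity of a separable sum forces convexity of all summands but one. Their argument uses line segments, whereas our parameter space has no linear structure. Bodirsky, Jonsson and von Oertzen [1] proved that adding a semialgebraic relation that is not essentially convex makes linear programming NP-hard. They have linear equations at their disposal, while a dual problem offers only lower bounds on sums of given functions. Connected "intervals" like those of Section 2 are familiar in minimax theory [9].

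Our counterexamples are problems on finite sets $X$. We make no claim that traps occur for convex problems, and we do not treat nonlinear outer convolutions.

## 2 PRELIMINARIES

The notation is as follows:

- $e_1,\dots,e_m$ are the unit vectors and $e=e_1+\dots+e_m$;
- $t_+=\max(t,0)$, $t_-=\min(t,0)$ and $t^{[p]}=|t|^p\operatorname{sgn}t$;
- these operations, as well as products and quotients, act on vectors coordinatewise;
- $v\gg0$ means that all coordinates of $v$ are positive;
- "increasing" means nondecreasing;
- $\rho$ is the optimal value of $P(f,g)$, whose feasible set is always nonempty.

The following assumption is in force throughout. It implies $\mathcal Q\le\rho$.

**Assumption 2.1.** *$\Omega$ is a nonempty metric space, $\psi:\mathbb R^m\times\Omega\to\mathbb R$ is continuous, $\psi(0;\omega)=0$, and $\psi(v;\omega)\le0$ for $v\le0$.*

**Definition 2.1.** *A nonempty open set $U\subset\Omega$ is a **trap** for $\mathcal Q$ if*

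$$\sup_{\partial U}\mathcal Q<\sup_U\mathcal Q<\sup_\Omega\mathcal Q.$$

*The function $\psi$ is **trap-free** if no problem with finite $X$ (a **finite problem**) has a dual function with a trap.*

Boundaries are relative to $\Omega$, and $\sup\emptyset=-\infty$. An ascent path that starts in $U$ above the level $\sup_{\partial U}\mathcal Q$ never leaves $U$. If the problem is finite and $\operatorname{cl}U$ is compact, then $U$ contains a local maximizer that is not global.

**Example 2.1.** Let $q(v)=\max(v^1,v^2)$. Let $(f,g)$ take the three values $(0,(-1,-1))$, $(-1,(1,1))$ and $(-\frac12,(0,1))$. Then

$$\mathcal Q(\omega)=\min\{-\min(\omega^1,\omega^2),\ \max(\omega^1,\omega^2)-1,\ \omega^2-\tfrac12\}.$$

There is no duality gap, since $\mathcal Q(0,1)=0=\rho$. However, $\mathcal Q\le-\frac12$ on the diagonal, and the maximum of $\mathcal Q$ on $\{\omega^1>\omega^2\}$ is $-\frac14$. So this set is a trap.

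We call $G(\omega)=\min_j\,(u_j+\psi(v_j;\omega))$, with finitely many pairs $(u_j,v_j)$, a *test function*. Adjoining the feasible pair $(c,0)$ shows that $\min(G,c)$ is the dual function of a finite problem. For large $c$ a given trap of $G$ is also a trap of $\min(G,c)$. Hence it suffices to construct traps for test functions.

For $\omega,\omega'\in\Omega$ consider the closed set

$$I(\omega,\omega')=\{\alpha\in\Omega:\ \psi(v;\alpha)\ge\min(\psi(v;\omega),\psi(v;\omega'))\ \text{ for all }v\in\mathbb R^m\}.$$

We say that $\omega$ and $\omega'$ are *linked* if some connected subset of $I(\omega,\omega')$ contains both.

**Proposition 2.1.** *If every two parameters are linked, then no problem, finite or not, has a dual function with a trap.*

**Proof.** We have $\mathcal Q\ge\min(\mathcal Q(\omega),\mathcal Q(\omega'))$ on $I(\omega,\omega')$. Given a trap $U$, take $\omega\in U$ with $\mathcal Q(\omega)>\sup_{\partial U}\mathcal Q$ and $\omega'$ with $\mathcal Q(\omega')>\sup_U\mathcal Q$. A connected set containing both points meets $\partial U$, so it cannot lie in $I(\omega,\omega')$. $\square$

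**Lemma 2.1.** *Let $C$ be compact and disjoint from $I(\omega,\omega')$. Then some test function $G$ satisfies $\sup_CG<0$ and $G(\omega),G(\omega')\ge0$. It can be chosen as the minimum of finitely many functions*

$$\psi(v;\cdot)-\min(\psi(v;\omega),\psi(v;\omega')).$$

**Proof.** Each point of $C$ has a neighbourhood on which one of these functions is negative. Choose a finite subcover. $\square$

**Proposition 2.2.** *Let $\psi$ have the form (3), with each function $t\mapsto q(te_i)$ strictly increasing near $0$. Then $I(\omega,\omega')$ lies in the box with opposite vertices $\omega,\omega'$. If some two parameters are not linked, then some finite problem has a bounded trap.*

**Proof.** For the first assertion take $v=\pm te_i$ with small $t>0$. In particular, $I(\omega,\omega')$ is compact and $I(\omega',\omega')=\{\omega'\}$.

If $\omega,\omega'$ are not linked, then $I(\omega,\omega')$ splits into disjoint compact sets containing $\omega$ and $\omega'$ respectively. A small neighbourhood $U$ of the first set is bounded, its boundary misses $I(\omega,\omega')$, and $\omega'\notin\operatorname{cl}U$. Lemma 2.1 gives test functions $G,H$ and a number $\delta>0$ with

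$$G(\omega),G(\omega')\ge0,\qquad G\le-2\delta\ \text{ on }\partial U,\qquad H(\omega')=0,\qquad H<0\ \text{ on }\operatorname{cl}U.$$

Put $G_t=\min(G,H+t)$. The number $\max_{\operatorname{cl}U}G_t$ depends continuously on $t$, tends to $-\infty$ as $t\to-\infty$, and is nonnegative for large $t$. Choose $t$ for which it equals $-\delta$. Then $t>-\delta$, so $G_t(\omega')>-\delta$. Thus $U$ is a trap for $G_t$. $\square$

## 3 ADDITIVE CONVOLUTION WITH AN ARBITRARY PARAMETER

Let $W$ be a metric space and let $\chi:\mathbb R\times W\to\mathbb R$ satisfy Assumption 2.1 with $m=1$. In this section

$$\psi(v;\omega)=\sum_{i=1}^m\chi(v^i;\omega^i),\qquad\Omega=W^m.\tag{4}$$

We use an approximate form of a notion due to Fan [6] and König [10].

**Definition 3.1.** *The function $\chi$ is **concavelike** if for all $w,w'\in W$, each finite $Z\subset\mathbb R$ and each $\varepsilon>0$ there is $a\in W$ with*

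$$\chi(t;a)\ge\tfrac12\big(\chi(t;w)+\chi(t;w')\big)-\varepsilon\qquad(t\in Z).$$

Let $\chi$ be concavelike, and let $Z$ be the set of values of the constraints in a finite problem. Let $D$ be the closure of the set of vectors $y\in\mathbb R^Z$ with $y\le\chi(\cdot\,;w)$ for some $w$. Then $D$ is closed and midpoint convex, hence convex. The dual value is therefore that of a convex program:

$$\sup_\Omega\mathcal Q=\sup_{y^1,\dots,y^m\in D}\ \min_{x\in X}\Big(f(x)+\sum_iy^i(g^i(x))\Big).$$

In every other case the dual problem behaves very differently.

**Theorem 3.1.** *Suppose that $\chi$ is not concavelike.*

*1) For each $n\ge1$ there is a problem with $2n$ constraints, $O(n)$ points and zero duality gap whose dual function has $2^n-1$ pairwise disjoint traps. The function (4) is not trap-free for any $m\ge2$.*

*2) There are $\gamma>0$ and a finite set of numbers, both depending only on $\chi$, with the following property. For finite problems given by a table with entries in this set, where $m$ is part of the input, it is NP-hard to distinguish $\sup\mathcal Q\ge\gamma$ from $\sup\mathcal Q\le0$.*

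**Proof.** We first construct a pair of constraints whose parameters behave like a Boolean variable. Let Definition 3.1 fail for $w,w'$, $Z=\{t_1,\dots,t_r\}$ and $\varepsilon$. Put

$$y_l(a)=\chi(t_l;a)-\tfrac12\big(\chi(t_l;w)+\chi(t_l;w')\big)+\varepsilon,$$

$$s_j=\sup_{a,b\in W}\min\big\{y_l(a),\,y_l(b)\ \ (l\le j);\quad\tfrac12(y_l(a)+y_l(b))\ \ (l>j)\big\}.$$

The pair $(w,w')$ gives $s_0\ge\varepsilon$, and the failure of the definition gives $s_r\le0$. Fix $j$ with $s_j\le0<s_{j-1}$. After subtracting one small positive constant from all the $y_l$, we have $s_j<0<s_{j-1}$.

Write $y=y_j$ and consider

$$G(a,b)=\min\big\{y_l(a),\,y_l(b)\ \ (l<j);\quad y_l(a)+y_l(b)\ \ (l\ge j)\big\}.$$

This is a test function for $m=2$, with vectors $v$ of the form $(t_l,0)$, $(0,t_l)$ and $(t_l,t_l)$. The set $E=\{G>0\}$ is open and symmetric, and it is nonempty because $s_{j-1}>0$. On $E$ all terms in the definition of $s_j$ other than $y(a)$ and $y(b)$ are positive. Hence

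$$-\beta:=\sup_E\min(y(a),y(b))\le s_j<0.$$

Since $y(a)+y(b)>0$ on $E$, this set is the union of two disjoint open sets $E_0,E_1$, interchanged by the symmetry, such that

$$y(a)\le-\beta,\ \ y(b)>\beta\ \text{ on }E_0;\qquad y(a)>\beta,\ \ y(b)\le-\beta\ \text{ on }E_1.$$

Choose $(a_*,b_*)\in E_1$ with $y(b_*)>-\frac32\beta$, and put $\gamma=\min(G(a_*,b_*),\beta)$.

1) The number $\sup_{E_0}\min(G(a,b),y(a)+\kappa)$ is finite and continuous in $\kappa$. It is negative for $\kappa=0$. For large $\kappa$ it is at least $\gamma$, as the point $(b_*,a_*)$ shows. Choose $\kappa>0$ for which it equals $\gamma/2$, and put

$$G'(a,b)=\min(G(a,b),\,y(a)+\kappa,\,\gamma).$$

Then $G'\le0$ outside $E$, $\sup_{E_0}G'=\gamma/2$ and $\sup_{E_1}G'=\gamma$.

The function $\mathcal Q=\min_{i\le n}G'(a_i,b_i)$ is the dual function of a problem with $2n$ constraints and $O(n)$ points. One of the points is the feasible pair $(\gamma,0)$, so $\rho=\gamma=\sup\mathcal Q$. The sets $E_{\sigma_1}\times\dots\times E_{\sigma_n}$, $\sigma\in\{0,1\}^n$, are open and disjoint. We have $\mathcal Q\le0$ outside their union, and in particular on their boundaries. On each of them except $E_1^n$ the supremum is $\gamma/2$, so these are traps. For arbitrary $m\ge2$, take $n=1$ and add identically zero constraints.

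2) We reduce from 3-SAT with three distinct variables in each clause [7]. Assign the parameter $a_i$ to the $i$-th variable and $b_i$ to its negation. To a clause whose literals have parameters $c,c',c''$ assign the test function

$$y(c)+y(c')+y(c'')+3\beta.$$

Let $\mathcal Q$ be the minimum of these functions, of all $G(a_i,b_i)$, and of $\gamma$. The corresponding table has polynomial size, and its entries come from a fixed finite set.

If $\mathcal Q(\omega)>0$, then each $(a_i,b_i)$ lies in $E$. Declare the $i$-th variable true when this pair lies in $E_1$. False literals have $y\le-\beta$, so no clause is violated.

Conversely, encode a satisfying assignment by the pairs $(a_*,b_*)$ and $(b_*,a_*)$. Each clause function then exceeds $\beta-\frac32\beta-\frac32\beta+3\beta=\beta$, so $\mathcal Q=\gamma$. $\square$

Concavelikeness ignores the topology of $W$, so it cannot exclude traps by itself. It does so when $W$ is compact and has no redundant points.

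**Proposition 3.1.** *Let $W$ be compact, and suppose that $\chi(\cdot\,;w)\le\chi(\cdot\,;w')$ only if $w=w'$. Let $m\ge2$. Then (4) is trap-free if and only if $\chi$ is concavelike.*

**Proof.** Only sufficiency remains to be shown. Write $\chi_w=\chi(\cdot\,;w)$. By compactness, the average of two such functions is majorized by a third. Iterating and passing to the limit, we get the same for any convex combination of two of them. So for fixed $w,w'$ the sets

$$K_s=\{a:\chi_a\ge(1-s)\chi_w+s\chi_{w'}\},\qquad0\le s\le1,$$

are nonempty and compact, with $K_0=\{w\}$ and $K_1=\{w'\}$.

Take a dense sequence $(t_n)$ in $\mathbb R$ and numbers $c_n>0$ for which $R(a)=-\sum c_n\exp(-\chi_a(t_n))$ converges uniformly. The maximizer $a_s$ of $R$ on $K_s$ is unique, since a parameter majorizing the average of two different maximizers would give a larger value. Majorizing convex combinations also shows that $s\mapsto R(a_s)$ is concave on $[0,1]$, hence lower semicontinuous.

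If $s_k\to s$, every limit point $a$ of $(a_{s_k})$ therefore lies in $K_s$ and satisfies $R(a)\ge R(a_s)$. Thus $a=a_s$, and the path $s\mapsto a_s$ is continuous. Following such paths simultaneously in all coordinates links any two points of $W^m$. $\square$

## 4 ADDITIVE CONVOLUTION OF WEIGHTED CONSTRAINTS

We now take $W=\mathbb R_+$ and the term $\chi(wt)$ in (4).

**Theorem 4.1.** *Let $\chi:\mathbb R\to\mathbb R$ be continuous and increasing, with $\chi(0)=0$, and let $m\ge2$. The function $\sum_i\chi(\omega^iv^i)$ is trap-free if and only if one of the following holds:*

*a) $\chi=0$ on $\mathbb R_-$;*

*b) $\chi=0$ on $\mathbb R_+$;*

*c) for some $p>0$ both $s\mapsto\chi(s^{1/p})$ and $s\mapsto\chi(-s^{1/p})$ are concave on $\mathbb R_+$.*

*Otherwise both conclusions of Theorem 3.1 hold.*

**Proof.** In case a), link $\omega$ and $\omega'$ by two segments through their coordinatewise maximum. In case b), use their coordinatewise minimum. In case c), use the path that is a segment in the coordinates $\omega^{[p]}$.

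It remains to show that a concavelike term satisfying neither a) nor b) satisfies c). Apply Definition 3.1 with $w=\exp h$ and $w'=\exp(-h)$, where $h>0$. Since $\chi(at)$ is monotone in $a$ for each $t$, the parameter $a$ can be moved into $[w',w]$ without violating the inequalities. By compactness there is $\nu(h)\in[-h,h]$ such that both functions $F_\pm(s)=\chi(\pm\exp s)$ satisfy

$$F(s+\nu(h))\ge\tfrac12\big(F(s+h)+F(s-h)\big)\qquad(s\in\mathbb R).\tag{5}$$

All mollifications $\tilde F_\pm$ of $F_\pm$ by smooth nonnegative kernels of compact support satisfy (5) with the same $\nu$.

There is a point where $\tilde F_+'>0$ and a point where $\tilde F_-'<0$. Taylor expansion of (5) at these two points gives $\nu(h)=O(h^2)$. Choose $h_k\to0$ such that $2\nu(h_k)/h_k^2$ has a limit $p$. Expanding (5) at an arbitrary point, we obtain

$$\tilde F_\pm''\le p\,\tilde F_\pm'$$

for every mollification. So $\exp(-ps)\tilde F_\pm'(s)$ is decreasing.

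If $p\le0$, then $\tilde F'_+$ is bounded below by a positive constant near $-\infty$, which contradicts $\tilde F_+\ge0$. Hence $p>0$, and $\tilde F_\pm$ are concave functions of $\exp(ps)$. Shrinking the kernels gives c). $\square$

The comparison of the ratios $F''/F'$ in this proof is analogous to Pratt's comparison of risk aversion [11].

**Corollary 4.1.** *If $\chi$ is also convex, then $\sum_i\chi(\omega^iv^i)$ is trap-free if and only if either $\chi=0$ on $\mathbb R_-$, or $\chi(t)=at_++bt_-$ with $a\ge b>0$.*

**Proof.** Sufficiency is clear. If a) fails, convexity shows that both one-sided derivatives at $0$ are positive, so c) must hold. Then $\chi(s^{1/p})/s$ and $\chi(-s^{1/p})/s$ are decreasing in $s$. Letting $s\to0$, we get $p\ge1$ from the first and $p\le1$ from the second. So $\chi$ is concave, as well as convex, on each half-line. $\square$

For example, the dual problem is NP-hard for $\chi(t)=\exp t-1$, for $\chi(t)=t+\sqrt{1+t^2}-1$ and for $\chi(t)=(1+t)_+^2-1$. The position of the weight matters: the term $w(\exp t-1)$ is linear in $w$.

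## 5 NON-ADDITIVE CONVOLUTION FUNCTIONS

In this section $\psi$ has the form (3), and we call $q$ trap-free if $\psi$ is. An increasing function with $q(v)=q(v_+)$ is trap-free, by the path used in case a) above. The strictly common functions of [5, Definition 5.4] behave in the opposite way.

**Proposition 5.1.** *Let $m\ge2$, and let $q:\mathbb R^m\to\mathbb R$ be continuous and increasing. Suppose that $q(v)<0$ for $-v\gg0$ and $q(v)>0$ for $v\notin\mathbb R^m_-$. Then $q$ is not trap-free.*

**Proof.** By continuity $q=0$ on the boundary of $\mathbb R^m_-$. Put $c=\min_iq(e_i)>0$ and

$$G(\omega)=\min\{q(-\omega),\ \ q(\omega^1e_1+\omega^2e_2)-c,\ \ q(\omega^ke_k)-c\ \ (k\ge3)\}.$$

This test function vanishes at $e-e_1$ and at $e-e_2$. There is $\theta>0$ such that $G(\omega)>-c/2$ implies $\max(\omega^1,\omega^2)\ge\theta$ and $\omega^k\ge\theta$ for $k\ge3$. So on the boundary of $U=\{\omega^1>\omega^2\}$ we have

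$$G\le-2\delta:=\max(-c/2,\,q(-\theta e))<0.$$

Put $H=\min(G,\,q(\omega^2e_2)-\delta)$. Then $H(e-e_1)=0$ and $H(e-e_2)=-\delta$. If $\omega\in U$ and $H(\omega)>-\delta/2$, then $\omega\ge\theta'e$ for a fixed $\theta'>0$, so $H(\omega)\le q(-\theta'e)<0$. Thus $-\delta\le\sup_UH<0$, and $U$ is a trap. $\square$

We turn to functions that reward slack in each single constraint. Twice we shall use the following observation: when $m\ge3$, any two ordered pairs of distinct indices can be joined by steps of the forms $(i,j)\to(i,k)$ and $(i,j)\to(k,j)$, with $i,j,k$ distinct.

**Theorem 5.1.** *Let $m\ge3$. Let $q:\mathbb R^m\to\mathbb R$ be convex and increasing, with $q(0)=0$ and $q(-e_i)<0$ for all $i$. Then $q$ is trap-free if and only if*

$$q(v)=\Phi\Big(\sum_{i=1}^m(a_iv^i_++b_iv^i_-)\Big),\tag{6}$$

*where $a_i\ge b_i>0$ and $\Phi$ is convex and increasing.*

**Proof.** For (6) the argument of $\Phi$ in $q(\omega v)$ is linear in $\omega$, so any two parameters are linked by a segment. Suppose conversely that $q$ is trap-free.

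*1) The function $q$ is quasi-concave on each closed orthant.* Every $\ell\in\partial q(0)$ satisfies $\ell^i\ge-q(-e_i)>0$. Hence there is a compact box $K$ of positive vectors that contains $\partial q(z)$ for all $z$ near $0$. In particular, Proposition 2.2 applies, and any two parameters $\omega,\omega'$ are linked.

Let $\alpha\in\mathbb R^m_+$ lie off the segment joining $\omega$ and $\omega'$. Choose $\xi$ with $\langle\xi,\omega-\alpha\rangle>0$ and $\langle\xi,\omega'-\alpha\rangle>0$. Scale $\xi$ down so that the set-valued mapping $\ell\mapsto\partial q(\alpha\xi/\ell)$ sends $K$ into $K$. By Kakutani's theorem this mapping has a fixed point $\ell$. For $v=\xi/\ell$ we get

$$q(\omega v)\ge q(\alpha v)+\langle\ell,(\omega-\alpha)v\rangle=q(\alpha v)+\langle\xi,\omega-\alpha\rangle>q(\alpha v),$$

and likewise for $\omega'$. So $\alpha\notin I(\omega,\omega')$.

Thus $I(\omega,\omega')$ is contained in the segment. Since the endpoints are linked, it is the whole segment. Taking $v\in\{-1,1\}^m$ in the definition of $I$ proves the claim.

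*2) On each orthant $q$ is a function of one linear form.* Let $O$ be an open orthant, and let $O^*$ be the set of its points that do not minimize $q$ over $\mathbb R^m$. By 1), $O^*$ is convex. It contains all points of $O$ near $0$.

Fix $z\in O^*$. The convex sets $\{q<q(z)\}$ and $O\cap\{q\ge q(z)\}$ are disjoint and cover $O$. The first is open, and its closure is $\{q\le q(z)\}$. Separating them, we find that the traces on $O$ of $\{q<q(z)\}$ and $\{q\le q(z)\}$ are those of an open half-space and of its closure. Every $\ell\in\partial q(z)$ is a nonzero outer normal to this half-space. Therefore

$$y\in O,\quad\langle\ell,y-z\rangle=0\quad\Longrightarrow\quad q(y)=q(z).\tag{7}$$

Take a segment in $O^*$, divide it into $N$ equal parts by points $z_0,\dots,z_N$, and choose $\ell_k\in\partial q(z_k)$. Let $r>0$ be less than the distance from the segment to $\partial O$. If $d\perp\ell_k$ and $|d|\le r$, then (7) gives

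$$q(z_k)=q(z_k+d)\ge q(z_{k+1})+\langle\ell_{k+1},z_k+d-z_{k+1}\rangle.$$

Combining this with $q(z_{k+1})\ge q(z_k)+\langle\ell_k,z_{k+1}-z_k\rangle$ and maximizing over $d$, we obtain

$$r\,|\ell_{k+1}|\sin\angle(\ell_k,\ell_{k+1})\le\tfrac1N\langle\ell_{k+1}-\ell_k,\,z_N-z_0\rangle.$$

The norms $|\ell_k|$ are bounded away from zero on the segment. The angles are at most $\pi/2$ because $\ell_k\ge0$. Summing over $k$ gives $\angle(\ell_0,\ell_N)=O(1/N)$.

Hence all subgradients on $O^*$ are positive multiples of one vector $\ell_O$, and $\ell_O\gg0$ by their behaviour near $0$. By (7) and continuity,

$$q(z)=\Phi_O(\langle\ell_O,z\rangle)\qquad(z\in\operatorname{cl}O).$$

Here $\Phi_O$ is convex, increasing, strictly increasing near $0$, and zero only at $0$. Its domain is a half-line for the positive and negative orthants, and all of $\mathbb R$ for the other, *mixed*, orthants.

*3) The pieces fit together.* Denote the pair $(\ell_O,\Phi_O)$ by $(a,\Phi_+)$ for the positive orthant and by $(b,\Phi_-)$ for the negative one. Let $O$ be mixed, with positive coordinates $J_+$ and negative coordinates $J_-$.

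For $i\in J_+$ and $t\ge0$ we have $\Phi_O(\ell_O^it)=q(te_i)=\Phi_+(a_it)$. So $\ell_O^i/a_i$ does not depend on $i\in J_+$. Normalize it to be $1$; then $\Phi_O=\Phi_+$ on $\mathbb R_+$. In the same way there is $\kappa_O>0$ such that $\ell_O^j=\kappa_Ob_j$ for $j\in J_-$, and $\Phi_O(\kappa_Os)=\Phi_-(s)$ for $s\le0$.

For $(i,j)\in J_+\times J_-$, the zeros of $q(xe_i-ye_j)$ with $x,y\ge0$ form the ray $a_ix=\kappa_Ob_jy$. So $\kappa_O$ equals a number $\kappa_{ij}$ determined by any such pair. Choosing suitable orthants, we get $\kappa_{ij}=\kappa_{ik}$ and $\kappa_{ij}=\kappa_{kj}$ for distinct $i,j,k$. Hence all $\kappa_O$ coincide, and after rescaling $b$ they equal $1$.

This gives (6), with $\Phi=\Phi_O$ for any mixed $O$. Finally, choose $s>0$ with $\Phi$ differentiable at $a_js$; the derivative there is positive. Convexity of $t\mapsto q(se_j+te_i)$ at $t=0$, for $j\ne i$, gives $a_i\ge b_i$. $\square$

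Thus the inner step in (6) is a combination of the two functions (2). The next theorem assumes no convexity. It concerns functions that, like the Lagrangian, treat violation and slack symmetrically.

**Theorem 5.2.** *Let $m\ge3$. Let $q:\mathbb R^m\to\mathbb R$ be continuous, odd, positively homogeneous of degree one, and strictly increasing in each coordinate. Then $q$ is trap-free if and only if, for some $p>0$ and $a_i>0$,*

$$q(v)=\Big(\sum_{i=1}^ma_i(v^i)^{[p]}\Big)^{[1/p]}.\tag{8}$$

**Proof.** For (8), parameters are linked by segments in the coordinates $\omega^{[p]}$. Suppose conversely that $q$ is trap-free, so that any two parameters are linked. Rescaling the variables, we may assume $q(e_i)=1$. Applying the definition of $I$ to $v$ and to $-v$, we see that

$$q(\omega v)=q(\omega'v)=c\quad\Longrightarrow\quad q(\alpha v)=c\ \text{ for all }\alpha\in I(\omega,\omega').\tag{9}$$

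*1) An associative operation.* For $i\ne j$ let $\kappa_{ij}>0$ be the solution of $q(\kappa_{ij}e_i-e_j)=0$. For $c,y\ge0$ let $A_{ij}(c,y)$ be the unique $x\ge0$ with

$$q(xe_i-\kappa_{ij}^{-1}ye_j)=c.$$

These solutions exist by homogeneity and continuity. The function $A_{ij}$ is continuous, positively homogeneous and strictly increasing in each argument, and $A_{ij}(c,0)=A_{ij}(0,c)=c$. By (9), if a relation

$$\alpha^i=A_{ij}(c,\mu\alpha^j),\qquad c\ge0,\quad\mu>0,\tag{10}$$

holds at $\omega$ and $\omega'$, then it holds throughout $I(\omega,\omega')$.

Fix distinct $i,j,k$ and numbers $a,b\ge0$. Define a curve $\alpha(y)$, $y\ge0$, by

$$\alpha^k=y,\qquad\alpha^j=A_{jk}(b,y),\qquad\alpha^i=A_{ij}(a,\alpha^j),$$

with the other coordinates zero. Let $Y>0$. The set $I(\alpha(0),\alpha(Y))$ satisfies both of these relations, so it lies on the curve. As its endpoints are linked, it contains $\alpha(y)$ for all $y\in[0,Y]$.

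Put $c=A_{ij}(a,b)=\alpha^i(0)$. Since $\alpha^i(Y)>c$, there is $\mu>0$ with $\alpha^i(Y)=A_{ik}(c,\mu Y)$. Both endpoints now satisfy a third relation of the form (10), and therefore

$$A_{ij}(a,A_{jk}(b,y))=A_{ik}(c,\mu y)\qquad(0\le y\le Y).$$

By strict monotonicity $\mu$ does not depend on $Y$. Dividing by $y$ and letting $y\to\infty$ gives $\mu=1$. Thus

$$A_{ij}(a,A_{jk}(b,y))=A_{ik}(A_{ij}(a,b),y).$$

The choice $a=0$ gives $A_{jk}=A_{ik}$, and $b=0$ gives $A_{ij}=A_{ik}$. So all these functions equal one associative operation $A$.

We identify $A$ by the argument of Bohnenblust [2]. Put $n_1=1$ and $n_{r+1}=A(n_r,1)$. Associativity gives $A(n_r,n_s)=n_{r+s}$, and homogeneity then gives $n_{rs}=n_rn_s$. The sequence is strictly increasing. Comparing powers of $r$ with powers of $2$ yields $n_r=r^{1/p}$ for some $p>0$. By homogeneity and continuity,

$$A(a,b)=(a^p+b^p)^{1/p}.$$

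Replace $q$ by $q(v^{[1/p]})^{[p]}$. This preserves the hypotheses and the linking of parameters, and reduces the proof to the case $p=1$. We then have

$$q(xe_i-ye_j)=x-\kappa_{ij}y\qquad\text{whenever }y\ge0,\ x\ge\kappa_{ij}y.\tag{11}$$

Every line of positive slope in a coordinate plane now has the form (10), possibly with $i$ and $j$ interchanged. Coordinates in which $\omega$ and $\omega'$ agree are constant on $I(\omega,\omega')$, by Proposition 2.2. It follows that for $\omega\le\omega'$ the set $I(\omega,\omega')$ is contained in, and hence equal to, the segment joining them.

*2) The positive quadrants.* Fix distinct $i,j,k$ and let

$$D=\{(x,x')\ge0:q(xe_i+x'e_j)\ge1\}.$$

For $(x,x')\in D$ let $T(x,x')\ge0$ be the solution of $q(xe_i+x'e_j-Te_k)=1$. The function $T$ is increasing. So comparable points of $D$ give comparable triples $(x,x',T)$. By 1) and (9), $T$ is affine on every segment of $D$ with nonnegative direction.

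On a quadrant $z+\mathbb R^2_+$ with $z\in D$, the function $T$ is thus affine in each variable and along the diagonal direction, hence affine. Any two such quadrants overlap in a quadrant, so $T$ is affine on $D$. It vanishes at $(1,0)$ and $(0,1)$, but not identically. Therefore $T=\tau(x+x'-1)$ with $\tau>0$.

Since $T=0$ exactly where $q(xe_i+x'e_j)=1$, homogeneity gives

$$q(xe_i+x'e_j)=x+x'\qquad(x,x'\ge0).\tag{12}$$

Setting $x'=0$ or $x=0$ in $T$ and using (11), we also get $\kappa_{ik}=1/\tau=\kappa_{jk}$. Write $\kappa_k$ for this value. Oddness gives $\kappa_i\kappa_j=1$ for all $i\ne j$. As $m\ge3$, all $\kappa_i$ equal $1$.

*3) Conclusion.* By (12) and (9), a line of negative slope in a coordinate plane that contains the projections of $\omega$ and $\omega'$ also contains the projection of $I(\omega,\omega')$. Hence $I(\omega,\omega')$ is always the segment. By (9), the part of $\{q=1\}$ in any closed orthant is convex.

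A vector $v$ with $\sum v^i=1$ is a convex combination of vectors $(1+s)e_i-se_j$ from the same closed orthant, where $s=-\sum v^j_-$. For $s=0$ these are unit vectors. By (11), $q=1$ at each of them, so $q(v)=1$. Homogeneity, oddness and continuity now give $q(v)=\sum v^i$ everywhere. Undoing the substitutions yields (8). $\square$

By Proposition 2.2, every other function in the classes of Theorems 5.1 and 5.2 has a bounded trap for some finite problem. It therefore produces a local maximizer of $\mathcal Q$ that is not global.

**Remark 5.1.** Both theorems fail for $m=2$. The convex function

$$q(v)=\max\{v^1+v^2,\ 2v^1+v^2,\ 3v^1+\tfrac32v^2,\ 3v^1+3v^2\}$$

is an increasing function of one linear form on each quadrant, so it is trap-free. Its values on $\pm\mathbb R^2_+$ would force a representation (6) to be symmetric, but $q(1,-1)\ne q(-1,1)$.

For Theorem 5.2, let $q(v)=v^1+v^2$ on the mixed quadrants, and let $q$ be plus or minus the Euclidean norm on $\pm\mathbb R^2_+$. Comparable parameters are linked by segments, and incomparable ones by segments in the coordinates $\omega^{[2]}$. So $q$ is trap-free, and it is not of the form (8).

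## 6 THE NUMBER OF PARAMETERS

We return to an arbitrary function $\psi$. The augmented Lagrangian [12] corresponds to

$$\psi(v;\ell,c)=\min_{y\ge v}\Big(\langle\ell,y\rangle+\frac c2|y|^2\Big)=\frac1{2c}\big(|(\ell+cv)_+|^2-|\ell|^2\big),\qquad\ell\ge0,\ c>0.\tag{13}$$

It has $m$ multipliers and one penalty parameter. The next lemma shows that a trap-free function with zero duality gap always has a direction in which penalization can be increased.

**Lemma 6.1.** *Let $\psi$ be trap-free, and let the duality gap be zero for all finite problems. Let $U\subset\Omega$ be open with compact closure, and let $\omega\in U$. Then there is $\alpha\in\partial U$ with $\psi(v;\alpha)\ge\psi(v;\omega)$ for all $v$.*

**Proof.** Otherwise $\partial U$ misses $I(\omega,\omega)$. Lemma 2.1 then gives pairs $(-\psi(v_j;\omega),v_j)$ whose test function is zero at $\omega$ and at most $-4\delta<0$ on $\partial U$. Adjoin the pair $(0,0)$. Since $-\psi(v_j;\omega)\ge0$ whenever $v_j\le0$, the resulting problem has $\rho=0$.

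Choose $\tau>0$ with $|\psi(\tau e_1;\cdot)|\le\delta$ on $\operatorname{cl}U$, and adjoin the infeasible pair $(-2\delta,\tau e_1)$. We still have $\rho=0$, so $\sup\mathcal Q=0$. But

$$\sup_{\partial U}\mathcal Q\le-4\delta<-3\delta\le\mathcal Q(\omega)\le\sup_U\mathcal Q\le-\delta.$$

So $U$ is a trap, a contradiction. $\square$

**Theorem 6.1.** *Let $\Omega$ be a locally compact subset of $\mathbb R^k$. Assume that:*

*1) $\psi(\cdot\,;\omega)$ is differentiable at $0$, and its gradient $\lambda(\omega)$ there is locally Lipschitz in $\omega$;*

*2) for each $\ell\gg0$, the linear program with $X=[-1,1]^m$, $f(x)=-\langle\ell,x\rangle$ and $g(x)=x$ has a parameter $\omega$ with $\mathcal Q(\omega)=\rho$;*

*3) the duality gap is zero for all finite problems;*

*4) $\psi$ is trap-free.*

*Then $k\ge m+1$. The function (13) satisfies 1)–4) with $k=m+1$.*

**Proof.** In 2) we have $\rho=0$, so $\psi(x;\omega)\ge\langle\ell,x\rangle$ on the cube, with equality at $0$. Hence $\lambda(\omega)=\ell$. Thus $\lambda$ takes every value $\ell\gg0$.

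The set $\operatorname{cl}\Omega\setminus\Omega$ is closed, by local compactness. Put

$$r(\omega)=|\omega|+1/\operatorname{dist}(\omega,\operatorname{cl}\Omega\setminus\Omega),$$

omitting the second term if $\Omega$ is closed. This function is locally Lipschitz and has compact sublevel sets.

Given $\omega$ and $t>r(\omega)$, apply Lemma 6.1 to $U=\{r<t\}$. We get $\alpha$ with $r(\alpha)=t$ and $\psi(\cdot\,;\alpha)\ge\psi(\cdot\,;\omega)$. Both functions vanish at $0$ and are differentiable there, so $\lambda(\alpha)=\lambda(\omega)$.

The image of $(\lambda,r):\Omega\to\mathbb R^{m+1}$ is $\sigma$-compact and contains a half-line over every $\ell\gg0$. By Fubini's theorem it has positive Lebesgue measure. Locally Lipschitz mappings do not increase Hausdorff dimension, so $k\ge m+1$.

The function (13) has gradient $\ell$ at $v=0$ and majorizes $\langle\ell,v\rangle$, which gives 1) and 2). Taking $\ell=0$ and $c\to\infty$ gives 3). It is concave in $(\ell,c)$, which gives 4). $\square$

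**Remark 6.1.** Each assumption is needed. Without 4) one can put $c=1+|\ell|^3$ in (13), so that $k=m$; property 3) survives because $\psi\ge\frac c2|v_+|^2-\frac{|\ell|^2}{2c}$. Without 3) the Lagrangian has $k=m$. Without 2) the function $\omega|v_+|^2$ has $k=1$. Without differentiability the function $\omega\sum v^i_+$ has $k=1$.

Even the Lipschitz condition cannot be weakened to continuity.

**Proposition 6.1.** *For every $m$ there are an open set $\Omega\subset\mathbb R^3$ and a function $\psi$, convex and differentiable in $v$ with continuous $\lambda$, that satisfies 2)–4) of Theorem 6.1.*

**Proof.** We use a theorem of Walsh [14]. A continuous mapping from a compact connected piecewise linear manifold of dimension at least three to a compact connected polyhedron, surjective on fundamental groups, is homotopic to a continuous surjection with connected fibres.

So there is such a surjection $\pi:S^3\to[0,1]^{m+1}$. Identify $[0,1)^m\times(0,1)$ with the parameter set of (13), and let $\Omega$ be its preimage. This is a proper open subset of $S^3$, so it can be regarded as an open subset of $\mathbb R^3$.

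Compose (13) with $\pi$. Properties 2) and 3) are preserved by surjectivity. The set $I(\omega,\omega')$ contains the preimage of the segment joining $\pi(\omega)$ and $\pi(\omega')$. This preimage is connected, since $\pi$ is a closed mapping with connected fibres. Proposition 2.1 gives 4). $\square$
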